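# Passivity-based regulation of nonholonomic systems with a generic energy function, and an obstruction for two inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regulation of completely nonholonomic kinematic systems on $\mathbb R^n$, with $m$ independent inputs, by smooth time-invariant feedback that never increases a given energy function. The energy is proper, and its only critical point is a nondegenerate minimum. For $m\ge3$ we prove that, after an arbitrarily small generic perturbation of the energy, interconnection and damping assignment achieves almost global regulation. The least possible Hausdorff dimension of the set of non-converging initial states is then $n-m$ or $n-m+1$, and we determine which. For $m=2$ and $n\ge4$, with the first bracket independent of the input fields at the origin, every such feedback with a nonzero Taylor series at the origin fails on open sets arbitrarily close to it. In particular, no analytic solution exists. Smooth solutions nevertheless exist near the origin for generic energies. For the chained form of any order, a suitable strictly convex energy gives convergence everywhere outside a subspace of codimension two.

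## 1. Introduction

Brockett's condition [3] rules out the asymptotic stabilization of a nonholonomic system by smooth static feedback. One remedy is to let the feedback depend periodically on time [4]. Another is to give up a thin set of initial states. Rifford [11] proved that the second remedy is available for controllable driftless systems, using a nonsmooth control-Lyapunov function; see also [12]. Those controllers are not tied to a smooth energy function. In passivity-based control, the classical smooth designs reach a manifold of equilibria [9], and convergence to a point has been obtained with discontinuous laws [7].

Yi, Ortega and Zhang [16], building on [5], asked for both features at once. They sought a smooth interconnection and damping assignment passivity-based controller (IDA-PBC, see [10]) with a strictly convex energy, under which almost every trajectory tends to the origin. They found one for the nonholonomic integrator. For chained systems of order $n\ge4$ their closed loop has an unwanted limit set, and they left open whether other interconnection and damping matrices remove it. We address the general question behind theirs.

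- Given the energy function, can the interconnection and damping be chosen so that almost every trajectory converges? How small can the set of remaining initial states be?

For proper energies whose only critical point is a nondegenerate minimum, the answer has three parts.

1. With three or more inputs, a generic energy works globally for every completely nonholonomic system. We compute the least dimension of the exceptional set (Proposition 1).
2. With two inputs, $n\ge4$ and an independent first bracket at the origin, every solution must vanish to infinite order there. Moreover, halving the energy takes, from some initial states, more control effort than any power of $1/|x|$ (Proposition 2).
3. For these two-input systems, smooth solutions exist locally for generic energies. For the chained form they exist globally, with a suitable strictly convex energy (Proposition 3).

The constructions use the decreasing energy as a clock, so that a static feedback can imitate a time-varying one. For $m\ge3$ we combine this with the conjugation argument of Agrachev and Caponigro [1]. For $m=2$ the lossless motions undergo the elliptic "Hopf bifurcation without parameters" of Fiedler, Liebscher and Alexander [8]. Its adiabatic invariants produce the obstruction, and the splitting of its separatrices provides the way around it.

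Section 2 formulates the problem and prepares two tools. Sections 3, 4 and 5 prove the three propositions, and Section 6 concludes.

**Notation.** All mappings are smooth unless stated otherwise. We write $Xh$ for the derivative of a function $h$ along a vector field $X$, and $e^{tX}$ for the flow. A function is *flat* on a set if it vanishes there with all its derivatives, and $O(|w|^\infty)$ means $O(|w|^N)$ for every $N$. The relation $a\asymp b$ means that $a/b$ lies between positive constants. The letter $C$ denotes positive constants.

## 2. Regulation with the Energy as a Clock

Consider
$$\dot x=S(x)u=\sum_{i=1}^m u_if_i(x),\qquad x\in\mathbb R^n,\quad 2\le m<n. \tag{1}$$
Throughout, $S$ has full rank and the iterated brackets of the $f_i$ span $\mathbb R^n$ at every point. We put $D=\operatorname{im}S$.

An *energy function* is a proper $H\ge0$ with $H(0)=0$, $\nabla^2H(0)>0$, and no other critical point. Define
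$$y=S^\top\nabla H,\qquad \Sigma=\{y=0\},\qquad \Omega=\mathbb R^n\setminus\Sigma,\qquad e=Sy,\qquad \hat e=e/|y|^2 .$$
A feedback $u(x)$ is *dissipative* if $\dot H=y^\top u\le0$. It then makes the origin Lyapunov stable. It is an *IDA-PBC* if $Su=(J-R)\nabla H$ with smooth matrices $J=-J^\top$ and $R=R^\top\ge0$. Its *inadmissible set* $\mathcal I$ consists of the initial states whose trajectories do not tend to $0$.

A dissipative feedback vanishes at every point of $\Sigma$ where $dy$ is onto. Indeed, $y$ is part of a coordinate system there, and $y^\top u\le0$ for all small $y$.

To define genericity, take an open set $\mathcal O\subset\mathbb R^n\setminus\{0\}$ and a locally finite cover of it by closed balls $K_i\subset\mathcal O$, $i\ge2$. Let
$$\mathcal E=\{\phi\in C^\infty(\mathcal O):\ \|\phi\|_{C^i(K_i)}\le\epsilon_i\text{ for all }i\}.$$
We take the $\epsilon_i>0$ so small that these functions, extended by zero, are uniformly flat on $\partial\mathcal O$, and that adding them to a given energy function $H_0$ gives an energy function. The $\epsilon_i$ may be decreased at will, for instance to preserve $\nabla^2H_0>0$. With $C^\infty$ convergence on compact sets, $\mathcal E$ is a complete metric space. A property holds for a *generic perturbation of $H_0$ in $\mathcal O$* if it holds for $H=H_0+\phi$ with $\phi$ in a residual subset of $\mathcal E$.

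Now let $O$ be a manifold with a function $H:O\to(0,\bar c)$, where $\bar c\le\infty$. A vector field $X$ is *clocked* if $XH=-1$. It is *complete* if the trajectory from each $x$ exists on $[0,H(x))$. A *barrier* is a function $B\ge0$ that is proper on every set $\{a\le H\le b\}$ with $0<a<b<\bar c$. Part (i) below is a variant of the converse theorem in [2].

**Lemma 1.** Let $X$ be a complete clocked field on $O$.

(i) There is a barrier $B$ with $XB<0$.

(ii) If $O\subset\Omega$ is open and $X$ is a section of $D$, there is an IDA-PBC with $\mathcal I=\mathbb R^n\setminus(O\cup\{0\})$.

*Proof.* (i) Take a compact exhaustion of $O$. Let $C_i$ be the part of the forward orbit of its $i$-th set on which $H\le1/i$. The union of the $C_i$ meets each $\{a\le H\le b\}$ in a compact set, so some barrier $B_0$ vanishes on it. Put
$$B(x)=\int_0^{H(x)}\big[1+(XB_0)^2\big](e^{tX}x)\,dt .$$
The term $XB_0$ vanishes near the upper limit, locally uniformly in $x$, so $B$ is smooth. Also $XB\le-1$ and $B\ge\int|XB_0|\,dt\ge B_0$.

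(ii) Write $X=Sv$. For a function $\gamma>0$ on $O$ set $u=\gamma v$ and
$$J=S\,\frac{uy^\top-yu^\top}{|y|^2}\,S^\top,\qquad R=-\frac{y^\top u}{|y|^2}\,SS^\top .$$
Then $Su=(J-R)\nabla H$. If $\gamma$ decays fast enough at $\partial O$, then $u,J,R$ extend smoothly by zero. The trajectories in $O$ are reparametrized trajectories of $X$, so $H\to0$ along them. ∎

The second tool confines trajectories. Suppose a control system on $O$ produces clocked fields, and fix one feedback, with closed loop $X_0$. Let $U$ be a relatively compact open subset of the level $\{H=c\}$, and let $I$ be an open interval near $c$. The *box* $I\times U$ consists of the points with energy in $I$ on the $X_0$-trajectories through $U$. A *modification* in the box is a change of the feedback on a compact subset of it. Its *transit map*, from entry to exit, is a diffeomorphism of $U$.

A compactly supported diffeomorphism $\psi$ of $U$ is a *kick* if the following holds for each $\eta>0$: for every interval $I$ inside a sufficiently small neighbourhood of $c$, some modification in $I\times U$ has transit map uniformly within $\eta$ of $\psi$. Compositions of kicks are kicks, as one sees by splitting $I$. A compactly supported diffeomorphism that is a uniform limit of kicks is a kick.

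**Lemma 2.** Let $B:O\to\mathbb R$. Suppose that for each integer $j\ge1$ and each $c$ there is a box $I\times U$, with $c\in I$, such that:

- $\{B=j,\ H\in I\}\subset I\times U\subset\{|B-j|<\frac12\}$;
- for each interval $I'$ with closure in $I$, there is a modification in $I'\times U$ under which trajectories that enter with $B\le j$ leave with $B\le j$.

Then there is a feedback under which no trajectory crosses a shell $\{|B-j|\le\frac12\}$ upwards.

*Proof.* For each $j$, cut $(0,\bar c)$ into a locally finite family of intervals $I'$ as above, and install the modifications. Their supports are disjoint and locally finite.

Consider an arc that starts on $B=j-\frac12$ and stays in the shell. During one interval it is either always in the corresponding box or always outside it. In the second case, which includes the first interval, it does not meet $\{B=j\}$. By induction, $B\le j$ at the end of every interval. In between, the arc lies in a box or in $\{B<j\}$. It never reaches $j+\frac12$. ∎

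## 3. Systems with Three or More Inputs

**Proposition 1.** Let $m\ge3$, and let $H$ be a generic perturbation in $\mathbb R^n\setminus\{0\}$ of any energy function.

**P1.** The differential $dy$ is onto along $\Sigma$, and $H|_\Sigma$ is a Morse function.

Put $d=n-m$ if the origin is the only local minimum of $H|_\Sigma$, and $d=n-m+1$ otherwise.

**P2.** There is an IDA-PBC for which $\mathcal I\cup\{0\}$ is closed and has Hausdorff dimension $d$. If $H|_\Sigma$ has no critical point except $0$, one can have $\mathcal I=\Sigma\setminus\{0\}$.

**P3.** Every dissipative feedback has $\dim\mathcal I\ge d$.

We first identify the generic condition that is needed. For a vector field $f$, let $h_f(\xi)=\langle\xi,f\rangle$ on $T^*\mathbb R^n$. Its Hamiltonian field satisfies $\vec h_fh_W=h_{[f,W]}$. Write $\vec h_i=\vec h_{f_i}$, $\vec h_u=\sum u_i\vec h_i$ and $\omega_{ij}=h_{[f_i,f_j]}$. Consider the countably many fields
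$$h_{[f_j,W]}\vec h_i-h_{[f_i,W]}\vec h_j,\qquad\quad \omega_{jk}\vec h_i+\omega_{ki}\vec h_j+\omega_{ij}\vec h_k, \tag{2}$$
where the indices are distinct and $W$ is a generator or an iterated bracket. A *special arc* is the projection to $\mathbb R^n$ of an integral arc of one of these fields, provided that its velocity never vanishes. These arcs do not depend on $H$.

**G.** The function $H$ is not constant on any special arc in $\Omega$.

Appendix B shows that **G** and **P1** are generic.

**Lemma 3.** Assume **G**.

(i) No nonempty submanifold $\Lambda\subset D^\perp\setminus0$ lying over $\Omega$ is everywhere tangent to all $\vec h_u$ with $u\perp y$.

(ii) If $m\ge3$, a submanifold $N\subset\Omega$ of a level of $H$ with $TN\supset D\cap\ker dH$ is open in that level.

*Proof.* (i) Take a shortest right-nested bracket $[f_j,W]$ with $h_{[f_j,W]}\not\equiv0$ on $\Lambda$. Then $h_W\equiv0$ on $\Lambda$, so $\sum u_ih_{[f_i,W]}=0$ for all $u\perp y$. Hence $(h_{[f_i,W]})_i$ is a multiple of $y$. The first field in (2) therefore equals $\vec h_u$ on $\Lambda$, with $u\perp y$ and $u\ne0$ somewhere. It is tangent to $\Lambda$ and gives a special arc with $\dot H=0$, contradicting **G**.

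(ii) Suppose $\dim N\le n-2$. Let $N^*$ be the conormal bundle, and put
$$\Lambda=(N^*\cap D^\perp)\setminus0=(N^*\cap\{h_e=0\})\setminus0 .$$
This is a nonempty regular hypersurface of $N^*$, since $h_e(dH)=|y|^2\neq0$.

Sections of $D\cap\ker dH$ are tangent to $N$. Their Hamiltonians vanish on $N^*$, and their Hamiltonian fields are tangent to it. So along $\Lambda$, the vector $\vec h_u$ is tangent to $N^*$ for $u\perp y$, and the form $\omega=(\omega_{ij})$ vanishes on $y^\perp$. Thus $\omega=y\wedge\alpha$ for some $\alpha\in\mathbb R^m$. Since $\vec h_uh_e=\omega(u,y)$, the vector $\vec h_u$ is tangent to $\Lambda$ whenever $u\perp y$ and $u\in\ker\omega$.

If $\omega\equiv0$ on $\Lambda$, this contradicts (i). Otherwise $\omega_{ij}\ne0$ somewhere, and we pick a third index $k$. The coefficient vector of the second field in (2) is the cross product of $(y_i,y_j,y_k)$ and $(\alpha_i,\alpha_j,\alpha_k)$. It is nonzero there and orthogonal to $y$ and $\alpha$. We again obtain a special arc with $\dot H=0$. ∎

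**Lemma 4.** Let $m\ge3$ and assume **G**. If an open set $O\subset\Omega$ carries a complete clocked field $Y$, it carries one that is a section of $D$.

*Proof.* We use the clocked sections of $D$ as closed loops, with $X_0=-\hat e$. Fix a relatively compact open subset $U$ of a level of $O$.

Let $V$ be a compactly supported section of $D\cap\ker dH$ over $U$, extended to nearby levels. Let $\kappa\ge0$ be supported in $I$, with integral one. The transit map of $X_0+\kappa(H)V$ tends to $e^V$ as $I$ shrinks to the level. So the group $\mathcal G$ generated by these maps consists of kicks.

Let $\mathcal V$ be the set of compactly supported fields $V$ on $U$ such that $e^{aV}$ is a kick for every function $a$. It is closed under multiplication by functions, under sums by Trotter's formula, and under push-forward by $\mathcal G$.

By Sussmann's theorem [15], each $\mathcal G$-orbit is an immersed submanifold whose tangent spaces are spanned by the push-forwards of the generating fields. By Lemma 3(ii), the orbits are open. A partition of unity now shows that $\mathcal V$ contains every compactly supported field. Approximating time-dependent fields by piecewise constant ones, we conclude that the end map of every compactly supported isotopy is a kick.

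Take a barrier $B$ with $YB<0$. Given $j$ and $c$, put $U=\{H=c,\ |B-j|<\frac14\}$. For small $I$, the first hypothesis of Lemma 2 holds. Let $Y'=X_0+\chi(B)(Y-X_0)$, where $\chi=1$ near $j$ and $\chi$ is supported within $\frac18$ of $j$.

Under $Y'$, trajectories that enter $I'\times U$ with $B\le j$ leave with $B<j$. By compactness, every sufficiently close transit map has the same property. The transit map of $Y'$ is a kick at any level inside $I'$, so the second hypothesis also holds. Lemma 2 gives a clocked section of $D$ along whose trajectories the barrier is bounded. This section is complete. ∎

*Proof of Proposition 1.* **P2.** Let $p\ne0$ be a critical point of $H|_\Sigma$. Since $dH(p)\neq0$, there are coordinates $(z_+,z_-,v,w)$ centred at $p$, with $v$ scalar, such that
$$\Sigma=\{v=0,\ w=0\},\qquad H=H(p)+v+|z_+|^2-|z_-|^2 .$$
Near $p$ put $Y=(-z_+,\ z_-,\ -v^2-|w|^2,\ 0)$. By a partition of unity, extend $Y$ to $\mathbb R^n\setminus\{0\}$ so that it is tangent to $\Sigma$ and $YH<0$ away from these points.

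Each sublevel set contains finitely many such points, and every trajectory tends to one of them or to $0$. The basin of $0$ is open. The stable set of $p$ is the backward orbit of the half-disc $\{z_-=0,\ w=0,\ v\ge0\}$. Its dimension is $n-m+1$ if $p$ is a local minimum, and at most $n-m$ otherwise.

Let $O$ be the basin of $0$ with $\Sigma$ removed. Its complement has dimension $d$, and $Y/|YH|$ is a complete clocked field on $O$. Lemmas 4 and 1(ii) give the claim.

**P3.** All points of $\Sigma$ are equilibria, so $\dim\mathcal I\ge n-m$. Let $p\neq0$ be a local minimum of $H|_\Sigma$, and suppose $\dim\mathcal I<n-m+1$. For $c$ slightly above $H(p)$, the component $\Delta$ of $\Sigma\cap\{H<c\}$ through $p$ is a closed submanifold of the contractible set $\{H<c\}$, and it misses $0$.

Take a small $m$-disc in $\{H<c\}$ that meets $\Delta$ once, transversally. The differences between points of $\mathcal I$ and points of its boundary form a set of dimension less than $n$. After a small translation, the boundary therefore misses $\mathcal I$.

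By stability and compactness, the closed-loop flow carries this boundary into a small ball around $0$. It does so inside $\{H<c\}\setminus\Delta$, because $\Delta$ consists of equilibria. We obtain a map of an $m$-sphere into $\{H<c\}$ with odd intersection number with $\Delta$. This contradicts contractibility. ∎

**Remark 1.** Some systems need no perturbation. Consider the multi-input chain $\dot x_0=u_1$, $\dot w_0=(u_2,\dots,u_m)$, $\dot w_k=u_1w_{k-1}$, with $m\ge3$. Here $f_2,\dots,f_m$ and all brackets are constant fields. The arcs that arise in proving Lemma 3(ii) are then straight segments, so its conclusion holds for every strictly convex $H$. For $H=\frac12|x|^2$, the set $\Sigma$ is a graph $\{w_0=0,\ x_0=q(w)\}$ with $q$ a quadratic form, and $H|_\Sigma=\frac12(|w|^2+q^2)$ has no nonzero critical point. Hence $\mathcal I=\Sigma\setminus\{0\}$ is achieved.

## 4. An Obstruction for Systems with Two Inputs

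Let $m=2$, and put
$$f_3=[f_1,f_2],\qquad \sigma=f_3H,\qquad \Gamma=\Sigma\cap\{\sigma=0\},\qquad M=(f_if_jH)_{i,j\le3}.$$
We work in a sublevel set $\{H<\bar c\}$ on which the following holds.

**E.** The three leading principal minors of $M$ are positive on $\Sigma$.

If $f_3(0)\notin D$, then $M(0)$ is positive definite, so **E** holds for small $\bar c$ and every energy function. Under **E**, the sets $\Sigma$ and $\Gamma$ are submanifolds of codimension two and three.

**Proposition 2.** Let $m=2$, $n\ge4$ and $f_3(0)\notin D$, and let $H$ be any energy function.

**N1.** There is $k>0$ with the following property. For every $N$ and all sufficiently small $x_0\ne0$ with $\operatorname{dist}(x_0,\Gamma)\le k|x_0|$, any integrable input that halves $H$ from $x_0$, without ever increasing it, satisfies $\int|u|\,dt\ge|x_0|^{-N}$.

**N2.** If a dissipative feedback is not flat at $0$, then Lyapunov stable equilibria are dense in $\Gamma$ near $0$. In particular, $\mathcal I$ has interior points in every neighbourhood of the origin.

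The lossless motions follow the field $g=y_2f_1-y_1f_2$. Direct differentiation gives
$$gy=\mathcal Ay,\qquad \mathcal A=\begin{bmatrix}-M_{21}&M_{11}\\-M_{22}&M_{12}\end{bmatrix},\qquad \operatorname{tr}\mathcal A=\sigma, \tag{3}$$
with $\det\mathcal A>0$ on $\Sigma$. Transversally to $\Sigma$, its points are therefore sinks of $g$ where $\sigma<0$ and sources where $\sigma>0$. The next lemma, proved in Appendix A, describes the transition. For a line of equilibria this picture is due to [8].

**Lemma 5.** Assume **E**. Near each point of $\Gamma$ there are coordinates $(w,s,z)\in\mathbb C\times\mathbb R\times\mathbb R^{n-3}$ and a function $\nu>0$ with the following properties, where $\tilde g=\nu g$ and $E=|w|^2+s^2$.

(i) We have $\Sigma=\{w=0\}$, and $\sigma=2s/\nu$ on $\Sigma$. Up to terms flat on $\Sigma$,
$$\tilde gw=(s+i\varpi)w,\qquad \tilde gs=-|w|^2,\qquad \tilde gz=0,$$
with a real function $\varpi\neq0$. Also $ew=O(|w|)$, both $es$ and $ez$ are $O(|w|^2)$, and $eE\asymp|w|^2\asymp|y|^2$.

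(ii) Each nearby orbit of $g$ in $\Omega$ runs from a source $\pi^-$ to a sink $\pi^+$. Along it, $(E,z)$ changes by $O(E^\infty)$.

(iii) Put $(E^\pm,z^\pm)=(E,z)\circ\pi^\pm$ and fix $\kappa<1$. On $\{\pm s\le\kappa\sqrt E\}$, the difference $(E^\pm,z^\pm)-(E,z)$ and its differential are $O(|w|^\infty)$.

*Proof of Proposition 2.* Use the coordinates at the origin. In $\Omega$, write the velocity as $\alpha\tilde g-\beta e$, where $\beta=|\dot H|/|y|^2\ge0$.

**N1.** Since $|\alpha|\le C|u|/|w|$, part (i) gives, for every $N$,
$$\dot E\le-C^{-1}|\dot H|+C_N|w|^N|u| .$$
This also holds on $\Sigma$, where both sides vanish. Along the trajectory, $|w|\le C|x_0|$. For small $k$, the value $E(x_0)$ is at most half of $C^{-1}\int|\dot H|\,dt=H(x_0)/2C$. Integrating and using $E\ge0$ gives $|x_0|^2\le C_N'|x_0|^N\int|u|\,dt$. The claim follows because $N$ is arbitrary.

**N2.** *Step 1: a wedge where the rotation has a preferred sense.* Put $a=y_2u_1-y_1u_2$, so that $\alpha=a/(\nu|y|^2)$. Since $a^2+(y^\top u)^2=|y|^2|u|^2$, one of the functions $a\pm y^\top u$ is not flat at $0$, nor at nearby points.

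Take any open piece of $\Gamma\setminus\{0\}$ near $0$. Among the $(w,s)$-derivatives of this function that do not vanish identically on the piece, choose one of least order. Choose a point $q$ of the piece where it is nonzero. We show that $q$ is stable.

Put $l=s/\sqrt E$ and $\theta=\arg w$. By Taylor's formula, the function has constant sign near $q$ on a wedge
$$|l-l_0|\le\delta,\qquad|\theta-\theta_0|\le\delta,\qquad\text{with }|l_0|+\delta<1 .$$
Hence $\alpha\ge-C\beta$ throughout the wedge, or $\alpha\le C\beta$ throughout it. We treat the first case. The second is the same with the direction of $s$ reversed.

*Step 2: crossing the band $|l-l_0|\le\delta$ upwards reduces $E$.* Choose a nondecreasing $\chi$ with $\chi(\theta+2\pi)=\chi(\theta)+2\pi$ and with $\chi'$ supported in $|\theta-\theta_0|<\delta$ modulo $2\pi$. The field $\hat g=\tilde g/(\tilde g\theta)$ is smooth. Define
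$$\hat s(x)=s\big(e^{t\hat g}x\big)\big|_{t=\chi(\theta(x))-\theta(x)} .$$
The function $s\circ e^{t\hat g}-s$ is smooth and $O(|w|^2)$ for bounded $t$, and $e\theta=O(1)$. So $\hat s-s$ and $e\hat s$ are $O(|w|^2)$.

Moreover, $\hat g\hat s=\chi'(\theta)\,(\hat gs)\circ e^{t\hat g}$. Thus $-C|w|^2\le\tilde g\hat s\le0$, and $\tilde g\hat s=0$ at points of the band outside the wedge. Throughout the band,
$$\tfrac{d}{dt}\hat s\le C|\dot H| . \tag{4}$$

The functions $E^\pm,z^\pm$ are exact integrals of $g$. By Lemma 5,
$$C^{-1}|\dot H|\le-\dot E^\pm\le C|\dot H|,\qquad|\dot z^\pm|\le C|\dot H|, \tag{5}$$
with the upper sign on $\{l\le l_0+\delta\}$ and the lower sign on $\{l\ge l_0-\delta\}$.

Suppose an arc crosses the band upwards, with $\sqrt E=\epsilon$ at the start and $\sqrt E=\epsilon'$ at the end. By (5), it dissipates $O(\epsilon^2)$, and $\epsilon'\le\epsilon+O(\epsilon^2)$. By (4),
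$$(l_0+\delta)\epsilon'-(l_0-\delta)\epsilon\le C\epsilon^2 .$$
For small $\epsilon$, these inequalities force $\epsilon'\le(1-\delta)\epsilon$.

*Step 3: stability.* Points of $\Sigma$ are equilibria, so consider a trajectory in $\Omega$ that starts near $q$. While it stays near $q$, divide it into alternating phases. A phase of the first kind lasts until $l$ rises to $l_0+\delta$. A phase of the second kind lasts until $l$ falls to $l_0-\delta$. Let $\epsilon_i$ be the value of $\sqrt E$ at the start of phase $i$.

One version of (5) holds during each entire phase. During phase $i$, therefore, $\sqrt E\le\epsilon_i+O(\epsilon_i^2)$, and $z$ changes by $O(\epsilon_i^2)$. After the initial phase, every completed phase of the first kind ends with an upward crossing. Step 2 gives $\epsilon_{i+2}\le(1-\delta/2)\epsilon_i$ for $i\ge1$.

Summing, we get $E\le C\epsilon_0^2$ and $|z-z(0)|\le C\epsilon_0^2$. Hence $q$ is stable. Since $q\neq0$, a neighbourhood of $q$ lies in $\mathcal I$. ∎

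**Remark 2.** The state regulators of [16] are dissipative. For the chained form with $n\ge4$, Proposition 2 shows that no analytic controller of that class achieves almost regulation, even locally, whatever the matrices and the nondegenerate energy. For $n=3$ the set $\Gamma$ reduces locally to the origin, which explains the success for the nonholonomic integrator.

## 5. Flat Controllers for Two Inputs and the Chained Form

**Proposition 3.** Let $m=2$.

**T1.** Suppose an energy function $H_0$ satisfies **E** on $\{H_0<\bar c\}$. Let $H$ be a generic perturbation of $H_0$ in $O=\Omega\cap\{H_0<\bar c\}$. Then there is an IDA-PBC under which every trajectory in $O$ tends to $0$. If $f_3(0)\notin D$, this applies to every $H_0$ with $\bar c$ small.

**T2.** Consider the chained form $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_k=x_{k-1}u_1$ for $3\le k\le n$. There are an energy with $\nabla^2H>0$ everywhere and an IDA-PBC such that $\mathcal I\cup\{0\}=\Sigma$ is a linear subspace of codimension two.

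*Proof.* **T1.** For small $\epsilon_i$, the perturbation leaves $\Sigma$, $\Gamma$, $O$ and **E** unchanged. The coordinates of Lemma 5 serve all perturbed energies, with uniform constants.

*Step 1: the space of lossless orbits.* Take a small positive function $r$ on $(0,\bar c)$, the same for all perturbations. Put $\varrho=-\sigma/r(H)$ on $\Sigma\setminus\{0\}$, and let $P=\{0<\varrho<1\}$. This is a set of sinks close to $\Gamma\setminus\{0\}$.

At a point of $\Gamma\setminus\{0\}$, the nonzero covector $dH$ annihilates $f_1,f_2,f_3$, which span a complement of $T\Gamma$. Hence $dH|_{T\Gamma}\ne0$, and $d\varrho$ and $dH$ are independent on $P$.

Let $\mathcal T\subset O$ be the union of the $g$-orbits that end in $P$, and let $L$ be the space of these orbits. For small $r$, the closure of $\mathcal T$ in $\{0<H<\bar c\}$ is covered by the charts of Lemma 5. We identify $L$ with the boundary of a thin tube around $P$. Then $\mathcal T\cong L\times\mathbb R$, with coordinates $(\ell,\tau)$ and $g=\partial_\tau$.

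The map $\pi^+:L\to P$ is a circle bundle. We pull $\varrho$ back by it and put $B=-\log_{10}\varrho$. By Lemma 5(ii), the fibres of $\pi^-$ that meet $\{\varrho<\frac12\}$ are also circles, on each of which $B$ varies by less than $\frac1{20}$.

Let $F(\ell,\tau)$ be the $L$-component of $-\hat e$. Regard $\dot\ell=F(\ell,\tau)$ as a clocked system with input $\tau$, and put $X_0=F(\cdot,0)$.

*Step 2: damping near the ends of an orbit turns these circles.* Near a manifold of transverse foci there are smooth coordinates in which $g$ reads $\dot w=\lambda(p)w$, $\dot p=0$. This follows from the smoothness of the stable fibration [6] and Sternberg's linearization [14], with parameters. Coordinates on $L$ are then $p$ and
$$\psi=\arg w-(\operatorname{Im}\lambda/\operatorname{Re}\lambda)\log|w| .$$
The fibres $p=\mathrm{const}$ are tangent to $D$ along $\Sigma$. Therefore
$$ep=O(|w|^2),\qquad e\psi=\operatorname{Im}(\bar\lambda\,ew/w)/\operatorname{Re}\lambda+o(1).$$
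The linear parts of $e$ and $g$ are independent at each $w\ne0$, so $e\psi$ stays away from zero. Dividing by $|y|^2\asymp|w|^2$ gives
$$F(\ell,\tau)=k(\ell,\tau)V_\pm(\ell)+O(1),\qquad k\to+\infty\ \text{ as }\tau\to\pm\infty. \tag{6}$$
Here $V_\pm$ is a suitably oriented nonvanishing field tangent to the fibres of $\pi^\pm$. We normalize it to have period one on the circles above.

We claim that $e^{aV_\pm}$ is a kick for compactly supported $a\ge0$. As in Lemma 4, it is approximated by the transit map of $Z=X_0+\kappa(H)aV_\pm$. By (6), $Z(\ell)$ lies in the closed convex hull of $F(\ell,\mathbb R)$. A partition of unity approximates $Z$ uniformly by a finite convex combination $\sum\mu_i(\ell)F(\ell,\tau_i)$ that uses only $\tau=0$ outside a compact subset of the box.

Take the $1$-periodic step function of $\vartheta$ that spends time $\mu_i(\ell)$ at $\tau_i$. Mollify it slightly in $\vartheta$, obtaining a smooth function $T(\ell,\vartheta)$. By the averaging theorem, with $-H$ as time, the feedback $\tau=T(\ell,H/\varepsilon)$ has nearly the transit map of $Z$ for small $\varepsilon$. This proves the claim.

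*Step 3: using the splitting of separatrices.* Appendix B shows that the following condition is generic.

**S.** The function $V_-\varrho$ does not vanish identically on any fibre of $\pi^+$ in $\{\varrho<\frac12\}$.

Fix $j\ge1$ and a level of $H$ in $L$. In this level put $K=\{|B-j|\le\frac14\}$ and $U=\{|B-j|<\frac25\}$. Consider
$$Z=\chi(B)\,\big[V_+-(V_-B)V_-\big],$$
where $\chi\ge0$ equals $1$ near $j$ and $\chi(B)$ is supported inside $K$. Then $ZB=-\chi\,(V_-B)^2\le0$. A trajectory that stayed on $\{B=j\}$ for unit time would traverse a whole fibre of $\pi^+$ with $V_-B=0$, contrary to **S**. So $e^Z$ maps $\{B\le j\}$ into $\{B<j\}$. By Trotter's formula, so does a finite composition of maps $e^{aV}$, with $V=V_\pm$ and $a$ supported in $K$.

The functions $a$ may change sign, which we repair by adding full turns. Take an integer $N>\max|a|$. Take a cutoff $\zeta\ge0$ that is supported in $U$, equals $1$ on $K$, and is constant on the circles of $V$. The time-dependent field
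$$\zeta\,\big(N+a\circ e^{-tNV}\big)V$$
has a nonnegative coefficient, so its time-one map is a kick. On $K$ this map equals $e^{NV}\circ e^{aV}=e^{aV}$. It preserves $K$ and changes $B$ by less than $\frac1{20}$, so it also preserves each side of $K$.

The repaired composition is thus a kick that maps $\{B\le j\}$ into $\{B<j\}$. By compactness it maps $\{B\le j+\eta\}$ into $\{B\le j-\eta\}$ for some $\eta>0$. The hypotheses of Lemma 2 follow for short intervals $I$.

We obtain a feedback $T:L\to\mathbb R$ such that no trajectory of $\bar F=F(\cdot,T)$ crosses a shell upwards. Alter $\bar F$ on $\{\varrho>0.8\}$, keeping it clocked, so that it preserves $\varrho$ on $\{\varrho>0.9\}$. The altered field is complete. Lemma 1(i) gives a barrier $B_L$ on $L$ with $\bar FB_L<0$ on $\{\varrho\le0.8\}$.

*Step 4: return to the state space.* Choose a positive definite matrix $\Pi(x)$, defined off $\Gamma$, with $\mathcal A^\top\Pi+\Pi\mathcal A=\operatorname{sign}(\sigma)I_2$ on $\Sigma\setminus\Gamma$. Put $Q=y^\top\Pi y$. By (3), $gQ$ has the sign of $\sigma$ at points of $O$ near $\Sigma\setminus\Gamma$.

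Let $\chi(\varrho)\in[0,1]$ equal $1$ for $\varrho\le\frac12$, and $0$ for $\varrho\ge\frac34$ and outside $\mathcal T$. Define on $O$
$$B_*=\chi\,\big[B_L+(\tau-T)^2\big]+(1-\chi)/Q .$$
Near $\Gamma\setminus\{0\}$ we have $\chi=1$ and $B_L\to\infty$. There, either $gB_*=2(\tau-T)\ne0$, or $\tau=T$ and $-\hat eB_*=\bar FB_L<0$.

Near a sink, $1/Q\to\infty$, and $\tau\to+\infty$ on the support of $\chi$. Since $g\chi=0$, we get $B_*\to\infty$ and $gB_*>0$. Near a source, similarly, $B_*\to\infty$ and $gB_*<0$.

So $B_*$ is a barrier. A partition of unity gives a function $k$ such that $X=-\hat e+kg$ satisfies $XB_*<0$ near $\Sigma\setminus\{0\}$. Outside that neighbourhood, $B_*$ is bounded on each compact range of energies. Hence $X$ is complete, and Lemma 1(ii) proves **T1**.

**T2.** We use Samson's skew-symmetric form [13]. With $\bar x=(x_2,\dots,x_n)$, the system reads $\dot{\bar x}=u_1A_0\bar x+bu_2$, where $(A_0,b)$ is controllable. Choose a row $K$ so that $A=A_0+bK$ has simple eigenvalues on the imaginary axis. Then $A$ is skew for some inner product $\langle\cdot,\cdot\rangle$.

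Use the frame $f_1=(1,A\bar x)$, $f_2=(0,b)$ of $D$, and take $H_0=\frac12(x_1^2+\langle\bar x,\bar x\rangle)$. Then
$$f_1H_0=x_1,\qquad f_2H_0=\langle b,\bar x\rangle,\qquad f_3H_0=-\langle Ab,\bar x\rangle .$$
So $\Sigma$ is a subspace, and $M$ is upper triangular with diagonal $1,\langle b,b\rangle,\langle Ab,Ab\rangle$. Condition **E** holds with $\bar c=\infty$. Apply **T1** with a perturbation that keeps the Hessian positive definite. ∎

## 6. Concluding Remarks

With three or more inputs, a generic energy function admits an almost global IDA-PBC, and the least dimension of the inadmissible set can be read from $H|_\Sigma$. For two-input chained systems with $n\ge4$, almost global regulation with a strictly convex energy is possible with smooth feedback and impossible with analytic feedback.

The existence proofs give no closed formulas, and they do not retain the block-diagonal matrices used in [16]. We have not treated regulation to a positive energy level, or two-input systems with $f_3(0)\in D$. It also remains open whether the unperturbed energy $\frac12|x|^2$ admits a flat solution for the two-input chained form with $n\geq4$.

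## Appendix A. Proof of Lemma 5

(i) Fix $q\in\Gamma$, and let $M_2$ be the upper left $2\times2$ block of $M$. Along $\Sigma$, the linearization of $g$ has kernel $T\Sigma$ and image $D$, which are complementary. Near $q$ its eigenvalues $\lambda,\bar\lambda$ on $D$ are not real. Choose coordinates $(w,\zeta)$ whose fibres $\zeta=\mathrm{const}$ are tangent to $D$ along $\Sigma=\{w=0\}$, and in which
$$gw=\lambda(\zeta)w+O(|w|^2),\qquad g\zeta=O(|w|^2).$$

We normalize order by order in $w$, with coefficients depending on $\zeta$. The divisor of $w^j\bar w^k$ is $j\lambda+k\bar\lambda$ in the $\zeta$-equation and $(j-1)\lambda+k\bar\lambda$ in the $w$-equation. Its imaginary part is nonzero unless $j=k$, respectively $j=k+1$. Borel's lemma then gives, up to flat terms,
$$gw=wF_0(\rho,\zeta),\qquad g\zeta=\rho\,G_0(\rho,\zeta),\qquad\rho=|w|^2 .$$
On functions of $(\rho,\zeta)$, this normal form acts as $\rho\,\Xi$, where $\Xi=2\operatorname{Re}F_0\,\partial_\rho+G_0\cdot\partial_\zeta$. We extend $\Xi$ to $\rho<0$.

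We claim that $\Xi\rho=0$ and $\Xi^2\rho<0$ at $q$. The function $\phi=2\operatorname{Re}\lambda(\zeta)$ equals $\sigma$ on $\Sigma$, which gives the first statement. At $q$ we have $\Xi^2\rho=\Xi\phi$, and $M_2$ is symmetric and positive definite.

In the basis $f_1,f_2$ of $D$, the linearized flow is $\dot v=((M_2v)_2,-(M_2v)_1)$. It runs clockwise along the ellipses $v^\top M_2v=\mathrm{const}$. Since $f_1\phi=f_2\phi=0$ on $\Sigma$, the quadratic part of $g\phi$ on the fibre over $q$ is $\sum v_i\dot v_jf_if_j\phi$. Its mean over a period is a negative multiple of $f_3\phi(q)$.

Let $Z$ be the projection of $f_3$ to $T\Sigma$ along $D$. A row operation on $M$ gives
$$f_3\phi(q)=Z\sigma=\det M/\det M_2>0 .$$
This proves the claim.

Thus $\rho$ has a nondegenerate maximum $E$ on each nearby orbit of $\Xi$, and $dE=d\rho\ne0$ at $q$. Complete $E$ to coordinates $(E,z)$ on the space of orbits. The Morse lemma with parameters gives $\rho=E-s^2$, with $\Xi s<0$. The coordinates $(w,s,z)$ and the function $\nu=-1/\Xi s$ yield the stated form of $\tilde g$.

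The field $e$ vanishes on $\Sigma$, where $ds$ and $dz$ annihilate $D$. This gives the bounds on $ew$, $es$ and $ez$. At $q$, the form $|w|^2$ is a positive multiple of $v^\top M_2v$, and the linear part of $e$ is $M_2v$. Hence $e|w|^2\asymp|w|^2$ nearby, and so $eE\asymp|w|^2$.

(ii) Along an orbit in $\Omega$, the coordinate $s$ decreases strictly, and $d(E,z)/ds=O(|w|^\infty)=O(E^\infty)$. So the orbit stays in the chart and converges in both directions. Its limits lie in $\{w=0\}$, at $s\approx\pm\sqrt E$.

(iii) Start with $E=\epsilon^2$ and $s\le\kappa\epsilon$. While $s\ge-\epsilon/2$ we have $|w|\asymp\epsilon$, and this stage lasts a time $O(1/\epsilon)$. Afterwards $|w|$ decays at rate at least $\epsilon/3$. Therefore
$$|w(t)|\le C|w(0)|\exp(-\epsilon t/3),\qquad\int_0^\infty\big(\max(s,0)+|w|\big)\,dt\le C .$$
The symmetric part of the Jacobian of $\tilde g$ is at most $\max(s,0)+C|w|$. So the differential of the flow is bounded. The claim follows from
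$$(E^+,z^+)-(E,z)=\int_0^\infty\big(\tilde g(E,z)\big)\circ e^{t\tilde g}\,dt, \tag{7}$$
because $\tilde g(E,z)$ is flat on $\Sigma$ and $|w(0)|\le\epsilon$. The other sign is treated in backward time. ∎

## Appendix B. Genericity of G, P1 and S

Each property is a countable intersection of conditions on compact sets, and we show that these are open and dense. For density, replace $\phi\in\mathcal E$ by $(1-\eta)\phi$. This leaves room for all sufficiently small perturbations from any finite-dimensional family with compact support.

**Condition G.** Fix a field in (2). At the initial point of a special arc, the first $2n+1$ derivatives of $H$ along the arc can be varied independently. The initial conditions form a $2n$-dimensional manifold. By parametric transversality, these derivatives generically never vanish together.

**Condition P1.** Transversality of $dH$ to $D^\perp$ makes $dy$ onto along $\Sigma$. At the origin, this and the nondegeneracy of $H|_\Sigma$ follow from $\nabla^2H(0)>0$. The other critical points of $H|_\Sigma$ correspond to zeros of
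$$(x,\mu)\mapsto\Big(y,\ dH-\sum\mu_i\,dy_i\Big).$$
At such a zero $S\mu\neq0$, because $dH\ne0$. Varying $dH$ moves the first component freely, and varying $\nabla^2H$ moves the second freely. So the zeros are generically nondegenerate, which is the Morse condition.

**Condition S.** Formula (7) and its uniform tail estimate show that $\pi^\pm$ depend continuously on $\phi\in\mathcal E$, in $C^1$ on compact sets. So **S** is an open condition over each compact subset of $P\cap\{\varrho<\frac12\}$. For density we may assume that **G** holds in $O$.

First, $F\varrho$ is not constant in $\tau$ on any orbit. If it were equal to a constant $\mu$, the nonzero covector $d(\varrho+\mu H)$ would annihilate $g$ and $\hat e$ along the orbit. Since $\varrho+\mu H$ is an integral of $g$, these covectors would form an integral curve of $\vec h_g$ in $D^\perp\setminus0$. This contradicts Lemma 3(i).

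Now perturb $H$ by $t\varphi$, with $\varphi\in C_c^\infty(\mathcal T)$. The new lossless orbits satisfy $d\ell/d\tau=t(\partial_\tau\varphi)F+O(t^2)$. They join the beginning of the old orbit $\ell$ to the end of an old orbit $h_t(\ell)$. The field $\Upsilon=\partial_th_t|_{t=0}$ satisfies
$$\Upsilon\varrho=-\int\varphi\;\partial_\tau(F\varrho)\,d\tau .$$
If orbits are labelled by their final parts, then $\varrho$ is unchanged and the direction of $V_-$ becomes that of $(h_t)_*V_-$.

Given an orbit $\ell$, choose $\varphi$ supported near one of its points, with $\Upsilon\varrho(\ell)\ne0$. Multiply $\varphi$ by a function $\chi$ on $L$ with $\chi(\ell)=0$ and $V_-\chi(\ell)=1$. For this perturbation, the $t$-derivative of $((h_t)_*V_-)\varrho$ at $\ell$ is
$$[V_-,\chi\Upsilon]\varrho\,(\ell)=\Upsilon\varrho(\ell)\neq0 .$$

Given $p\in P$ with $\varrho(p)<\frac12$, do this for $n$ distinct orbits over $p$, using supports with disjoint projections to $L$. Extend these orbits to local sections of $\pi^+$. The $n$ values of $((h_t)_*V_-)\varrho$ on the sections then depend submersively on the parameters $t\in\mathbb R^n$, near $(0,p)$. Since $\dim P=n-2$, for almost every small $t$ they have no common zero near $p$. Cover the compact set by finitely many such neighbourhoods and use all the parameters together. This proves density. ∎
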